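# The price of many objectives in the set covering problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The weighted-sum method approximates the Pareto set of a set covering problem with $p$ objectives at $p$ times the single objective ratio. We determine, up to an absolute constant, how much is lost to $p$ objectives relative to the linear programming relaxation. Let $\gamma$ be the largest single objective integrality gap of the set system over all cost vectors and all subsets of the items. Suppose that no set costs more than 1 in any objective and that a fractional cover costs at most $B\ge 1$ in every objective. A randomized polynomial-time algorithm then finds a cover whose largest cost has expectation
$$O\Big(\gamma B\Big(1+\frac{\log p}{\log(2+\gamma B)}\Big)\Big).$$
For all positive integers $\gamma$, $B$ and $p$ there is an instance within these bounds in which every cover has a cost of at least this order. For positive costs and every fixed $p$, we also construct polynomially many weight vectors that yield, with high probability, a representation of the whole Pareto set with the tolerance function $t(y)=K\gamma y$. The constant $K$ does not depend on $p$.

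**Keywords** Approximation algorithm · Tolerance function · Representation · Set covering · Integrality gap · Max-ordering

## 1 Introduction

A multiobjective combinatorial optimization problem may have exponentially many Pareto points, and computing a prescribed one is often NP-hard. The Pareto set is therefore approximated. Papadimitriou and Yannakakis [13] measure the error by a common factor in all objectives, and Vanderpooten et al. [18] replace this factor by a tolerance function. A basic question is how much of the error comes from the underlying single objective problem and how much from having several objectives. This paper studies the question for the multiobjective set covering problem (MOSCP).

In the single objective set covering problem (SOSCP), $m$ items must be covered at minimum cost by sets from a given family. In the MOSCP every set has $p$ costs. Chvátal [6] shows that the SOSCP has a cover costing at most $1+\ln m$ times the value of its linear programming (LP) relaxation. Many set systems have a much smaller integrality gap. It equals 1 for balanced matrices [2], and it is bounded by a constant when points in the plane are covered by disks [4]. Such bounds hold for every cost vector and survive the deletion of items. We call the best bound of this kind the *hereditary integrality gap* and denote it by $\gamma$.

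Several guarantees are available for the MOSCP. Weerasena and Wiecek [19] analyze a greedy algorithm for the weighted-max-ordering problem. Their tolerance depends on $\log m$, on ratios of costs and on the smallest weight, and they ask how to construct weight vectors that produce a representation of the Pareto set. Glaßer et al. [8] and Bazgan et al. [1] convert any single objective approximation algorithm for a minimization problem into an approximation of the Pareto set. They lose a factor $p$, which is unavoidable for weighted sums [1].

This loss has been reduced in cases where a particular rounding method is available. Büsing et al. [3] observe that threshold rounding treats all objectives at once, which helps when each item lies in few sets. Chen et al. [5] prove concentration for a resampling scheme, which helps when each set contains few items. Taziki and Vakilian [17] obtain the factor $O(\log p)$ for connectivity augmentation. They reduce it to covering the edges of a rooted tree by vertical paths, a set system with $\gamma=1$, and use an explicit dual solution for that system.

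The objective of this paper is a bound that uses nothing about the set system except $\gamma$. Put
$$\rho(u)=1+\frac{\ln p}{\ln (2+u)},\qquad u\ge 0. \tag{1.1}$$
Our results are the following.

1. If all weighted costs are at most 1 and the LP relaxation of the weighted-max-ordering problem has value at most $B\ge1$, a randomized algorithm returns a cover of expected value $O(\gamma B\rho(\gamma B))$ (Theorem 1). It needs neither the value of $\gamma$ nor an algorithm for the SOSCP.
2. Relative to the LP, this order is best possible for all positive integers $\gamma$, $B$ and $p$ (Theorem 3).
3. The weighted-max-ordering problem can be approximated in expectation within $O(\gamma\rho(\gamma))$ when $p$ is part of the input, and within $O(\gamma)$ when $p$ is fixed (Theorem 2). For fixed $p$ and positive costs, an explicit set of weight vectors gives a representation of the Pareto set with the factor $O(\gamma)$ (Corollary 2).

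All implied constants are absolute. For balanced matrices and for disks, the factor of order $p$ given by weighted sums thus becomes $O(\log p)$ in general and a constant when $p$ is fixed.

The paper is organized as follows. Section 2 gives the formulation and definitions. Section 3 presents the algorithm and derives its tolerance function. Section 4 constructs the matching instances, and Sect. 5 discusses the results.

## 2 Problem formulation

Let $I=\{1,\dots,m\}$ index the items and $J=\{1,\dots,n\}$ the sets. For $i\in I$, let $N_i\subseteq J$ be the nonempty collection of sets containing item $i$. A collection $C\subseteq J$ *covers* $i$ if $C\cap N_i\ne\emptyset$. For $x\in\mathbb R^n$ and $T\subseteq J$ we write $x(T)=\sum_{j\in T}x_j$. Given cost vectors $c^1,\dots,c^p\in\mathbb R^n_{\ge0}$, the MOSCP is
$$\min\ z(x)=(c^1\cdot x,\dots,c^p\cdot x)\quad\text{subject to}\quad x\in X=\{x\in\{0,1\}^n: x(N_i)\ge1\text{ for } i\in I\}.$$
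Inequalities between vectors, and functions applied to vectors, are understood componentwise. Inputs to algorithms are rational. The symbols $K,K_0,K_1,\dots$ denote absolute constants.

### 2.1 Preliminaries and basic definitions

A vector $x\ge0$ is a *fractional cover* of $U\subseteq I$ if $x(N_i)\ge1$ for all $i\in U$.

**Definition 1** The *hereditary integrality gap* is the supremum, over nonempty $U\subseteq I$ and $w\in\mathbb R^n_{>0}$, of
$$\frac{\min\{w(C): C\text{ covers all items of }U\}}{\min\{w\cdot x: x\text{ is a fractional cover of }U\}}.$$

From now on $\gamma\ge1$ may be any upper bound on this gap. We use it only through the following property.

> **(H)** For all $x,w\in\mathbb R^n_{\ge0}$ there is $C\subseteq\operatorname{supp}x$ with $w(C)\le\gamma\, w\cdot x$ that covers every item $i$ with $x(N_i)\ge1$.

To derive (H), apply Definition 1 with cost $w_j+\eta$ on $\operatorname{supp}x$ and a prohibitive cost elsewhere, and let $\eta\to0$. Property (H) persists when items or sets are deleted.

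*Example 1* If the incidence matrix is balanced, and in particular if it is totally unimodular, the gap is 1 [2]. If the items are the edges of a tree and the sets are paths, the gap is at most 2, because rooting the tree and splitting each path at its highest vertex gives a totally unimodular matrix. If the items are points in the plane and the sets are disks, the gap is $O(1)$ [4].

We also need the majorizing measure theorem of Talagrand [15], in the form given in [16, Chap. 2].

**Proposition 1** *Let $T$ be a nonempty bounded subset of a Euclidean space and let $G$ be a standard Gaussian vector. There are nonempty sets $T_l\subseteq T$ with $|T_l|\le 2^{2^l}$ for $l\ge0$ such that*
$$\sup_{t\in T}\sum_{l\ge0}2^{l/2}\operatorname{dist}(t,T_l)\le K_0\,\mathbb E\sup_{t\in T}\,G\cdot t .$$

### 2.2 Finding efficient solutions of the MOSCP

#### 2.2.1 Exact method

For $\lambda\in\mathbb R^p_{>0}$ let $d^q=\lambda_qc^q$ be the weighted costs. The weighted-max-ordering problem is
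$$\mathrm{OPT}(\lambda)=\min_{x\in X}\ \max_{q}\ d^q\cdot x. \tag{2.1}$$
A solution is weakly efficient if no feasible solution is strictly better in every objective. For positive costs, these are exactly the optimal solutions of the problems (2.1) [7]. A weak Pareto point $y$ corresponds to the weights $\lambda_q=1/y_q$.

For $U\subseteq I$, the LP relaxation of (2.1) restricted to $U$ has value
$$v(U)=\min\Big\{\max_q d^q\cdot x:\ x\in[0,1]^n\text{ is a fractional cover of }U\Big\}. \tag{2.2}$$
The function $v$ is monotone in $U$, and it does not change if the bounds $x_j\le1$ are dropped. Let $W$ be the convex hull of $d^1,\dots,d^p$. By the minimax theorem,
$$v(U)=\max_{w\in W}\ \min\{w\cdot x: x\text{ is a fractional cover of }U\}. \tag{2.3}$$

#### 2.2.2 Approximation

We use the terminology of [18, 19]. Let $Y=z(X)$.

**Definition 2** A function $t:\mathbb R^p\to\mathbb R^p$ is a *tolerance function* if it is monotone on $Y$ and $y\le t(y)$ for $y\in Y$. A subset of $Y$ is a *$t$-representation* of the Pareto set if, for every Pareto point $y$, it contains a point $y'\le t(y)$.

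## 3 Approximating a Pareto point of the MOSCP

The algorithm samples sets according to a solution of (2.2) until the LP value of the uncovered items has been halved, and then starts again. The analysis determines how much sampling this takes. We first treat one fixed cost vector and then all vectors of $W$ together.

### 3.1 Discarding sets after a random sample

For $\mu\in\mathbb R^n_{\ge0}$, a *sample of intensity* $\mu$ is a vector $R$ of independent Poisson variables with means $\mu_j$. It leaves uncovered the items of $U_R=\{i:R(N_i)=0\}$. Put $\Gamma=10^5\gamma$.

**Definition 3** A *discard vector* for $R$ is a vector $a\in[0,1]^n$ such that
$$\sum_{j\in N_i}\mu_ja_j\le\Gamma\quad\text{for all }i\in U_R.$$
The *residual cost* of $w\ge0$ is $D_R(w)=\min_a\sum_jw_j\mu_j(1-a_j)$, where $a$ ranges over the discard vectors.

Lemma 1 says that almost all of the cost can be discarded while no uncovered item loses more than $O(\gamma)$ of its intensity. The proof counts small subsets of a random set, in the spirit of Park and Pham [14], and resamples from a conditional distribution, as Mossel et al. [10] do. A related argument of Pálvölgyi [12] applies a hereditary coloring hypothesis to a sample drawn by cost classes.

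**Lemma 1** *Let $R$ be a sample of intensity $\mu$, let $h>0$, and let $w\in[0,h]^n$. Then $\mathbb E D_R(w)\le w\cdot\mu/200$ and, for every $\tau\ge0$,*
$$\mathbb P\Big(D_R(w)>\frac{w\cdot\mu}{200}+6h\tau\Big)\le e^{-\tau}.$$

*Proof* By scaling, assume $h=1$. Sets with $\mu_j=0$ play no role, so assume $\mu>0$. Let $\mathcal B$ be an event of positive probability determined by $R$. Let $\nu$ be the law of $R$ given $\mathcal B$, and put $\kappa=\ln(1/\mathbb P(\mathcal B))$. We show that
$$\mathbb E_\nu D_R(w)\le w\cdot\mu/200+6\kappa. \tag{3.1}$$
Both claims follow, by taking for $\mathcal B$ the sure event and the event in the statement. For an integrable function $Q$ of $R$, Jensen's inequality gives
$$\mathbb E_\nu Q\le\ln\mathbb E_\nu e^Q\le\kappa+\ln\mathbb Ee^Q. \tag{3.2}$$

Let $H=72000\gamma$. For each nonnegative integer vector $Z$, apply (H) to $Z/H$ and fix a collection $C(Z)\subseteq\operatorname{supp}Z$. It covers all items with $Z(N_i)\ge H$ and satisfies $w(C(Z))\le w\cdot Z/72000$.

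Define the cost classes $J_k=\{j:2^{-k-1}<w_j\le2^{-k}\}$ for $k=0,\dots,k^*$, with $k^*$ large enough to include all sets of positive cost. Write $J_{\le k}=J_0\cup\dots\cup J_k$ and
$$\varphi_k(Z)=\big(Z|_{J\setminus J_k},\ C(Z)\cap J_{\le k}\big).$$

**Step 1: a second sample.** Let $Z^0=R$ have law $\nu$. For $k=0,\dots,k^*$, draw $Z^{k+1}$ from $\nu$ conditioned on $\varphi_k(Z^{k+1})=\varphi_k(Z^k)$. Every $Z^k$ has law $\nu$. Put $Z'=Z^{k^*+1}$.

The steps $k,\dots,k^*$ all preserve $C(\cdot)\cap J_k$, and only step $k$ changes coordinates in $J_k$. Hence
$$C(Z')\cap J_k=C(Z^k)\cap J_k\subseteq J_k\cap\operatorname{supp}Z^k=J_k\cap\operatorname{supp}R.$$
Coordinates with $w_j=0$ never change, so $C(Z')\subseteq\operatorname{supp}R$. An item $i\in U_R$ is therefore not covered by $C(Z')$, which forces $Z'(N_i)<H$. Since $4H/3\le\Gamma$, the formula
$$a_j=\min\Big\{1,\ \frac{4\,\mathbb E[Z'_j\mid R]}{3\mu_j}\Big\}$$
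defines a discard vector for $R$.

For $j\in J_k$, let $r_j(Z)$ be the mean of the $j$th coordinate under $\nu$ conditioned on the value $\varphi_k(Z)$. Then $\mathbb E[Z'_j\mid R]=\mathbb E[r_j(Z^k)\mid R]$. By Jensen's inequality and $Z^k\sim\nu$,
$$\mathbb E_\nu D_R(w)\le\frac43\sum_k2^{-k}\Delta_k,\qquad\text{where}\quad\Delta_k=\sum_{j\in J_k}\mathbb E_\nu\big(\tfrac34\mu_j-r_j(R)\big)_+ . \tag{3.3}$$

**Step 2: one cost class.** Fix $k$ and let $T=\{j\in J_k:r_j(R)<\frac34\mu_j\}$. This set is a function of $\varphi_k(R)$; we take $T=\emptyset$ at values of $\varphi_k$ that have $\nu$-probability zero. Consequently $\Delta_k=\mathbb E_\nu[\frac34\mu(T)-R(T)]$. Put
$$Q=\tfrac38\mu(T)-\tfrac12R(T)-9\,|C(R)\cap J_{\le k}|.$$
For $F\subseteq J_{\le k}$, let $T_F$ be the set $T$ associated with the pair $(R|_{J\setminus J_k},F)$. The indicator of the event $C(R)\cap J_{\le k}=F$ is at most $\prod_{j\in F}R_j$. Thus, under the unconditioned law,
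$$\mathbb Ee^Q\le\sum_{F\subseteq J_{\le k}}e^{-9|F|}\ \mathbb E\Big[e^{\frac38\mu(T_F)-\frac12R(T_F)}\prod_{j\in F}R_j\Big].$$
Conditioning on the coordinates outside $J_k$ fixes $T_F\subseteq J_k$. Since $1-e^{-1/2}>3/8$, we have
$$\mathbb Ee^{-R_j/2}\le e^{-3\mu_j/8},\qquad \mathbb E\big[R_je^{-R_j/2}\big]=\mu_je^{-1/2}\,\mathbb Ee^{-R_j/2}\le\mu_je^{-3\mu_j/8}.$$
By independence, the expectation in the term of $F$ is at most $\prod_{j\in F}\mu_j$. Summing over $F$ gives $\ln\mathbb Ee^Q\le e^{-9}\mu(J_{\le k})$, and (3.2) yields
$$\Delta_k\le2\kappa+2e^{-9}\mu(J_{\le k})+18\,\mathbb E_\nu|C(R)\cap J_{\le k}|.$$

**Step 3: summation.** For each $j$, the sum of $2^{-k}$ over all $k$ with $j\in J_{\le k}$ is at most $4w_j$. Therefore
$$\sum_k2^{-k}\Delta_k\le4\kappa+8e^{-9}\,w\cdot\mu+72\,\mathbb E_\nu w(C(R))\le4\kappa+\frac{w\cdot\mu+\mathbb E_\nu[w\cdot R]}{1000}.$$
By (3.2), $\mathbb E_\nu[w\cdot R]\le\kappa+\sum_j\mu_j(e^{w_j}-1)\le\kappa+2\,w\cdot\mu$. Substituting in (3.3) proves (3.1). □

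### 3.2 Halving all objectives at once

Throughout this subsection, $x$ is a fractional cover of $U\subseteq I$, $B>0$, and
$$d^q\in[0,1]^n,\qquad d^q\cdot x\le B\qquad(q=1,\dots,p). \tag{3.4}$$
A sample $R$ is *successful* if $v(U\cap U_R)\le B/2$.

Lemma 1 does not apply directly, because the maximizing $w$ in (2.3) depends on $R$. We split $w$ into layers according to the size of its entries and give each layer its own discard vector. A layer with small entries has a strong tail bound, so it may be chosen from a large list.

Fix $L\ge2$, and let $k=\lceil\ln p/\ln L\rceil$ and $h_s=L^{-s}$. Then $h_k\le1/p$. For $0\le s<k$ and $u\ge0$ define
$$\psi_s(u)=\min\{h_s,\ u,\ u^2/h_{s+1}\}.$$
For $u,u'\in[0,1]$ these functions satisfy
$$u\le\min\{u,h_k\}+\sum_{s<k}\psi_s(u),\qquad\sum_{s<k}\psi_s(u)\le5u, \tag{3.5}$$
$$\psi_s(u)\le2\psi_s(u')+2(u-u')^2/h_{s+1}. \tag{3.6}$$
The first inequality holds because $\psi_s(u)=u$ when $h_{s+1}<u\le h_s$. For the second, the indices with $h_s<u$ contribute at most $2u$, those with $h_{s+1}\ge u$ contribute at most $2u$, and at most one index remains. Inequality (3.6) holds because $\sqrt{\psi_s}$ is nondecreasing, concave and zero at zero, and hence subadditive.

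Write $\|f\|^2=\sum_jx_jf_j^2$. The next lemma supplies the lists. It adapts the splitting of a chain into bounded and peaky parts [16]. The essential point is that its second bound does not grow with the number of layers.

**Lemma 2** *There are sets $W_l\subseteq W$ with $|W_l|\le2^{2^l}$, $l\ge0$, with the following property. For every $w\in W$ there are indices $l(s)$ and vectors $f^s\in W_{l(s)}$, $0\le s<k$, such that*
$$\sum_{s<k}\frac{\|w-f^s\|^2}{h_{s+1}}\le\frac B{100},\qquad\sum_{s<k}2^{l(s)}h_s\le K_1L\ln(2p).$$

*Proof* Apply Proposition 1 to the image of $W$ under $f\mapsto(\sqrt{x_j}f_j)_{j\in J}$. A linear function attains its maximum on $W$ at some $d^q$, and $\|d^q\|^2\le B$ by (3.4). The expected Gaussian supremum is therefore at most $\sqrt{2B\ln p}$. We obtain sets $W_l$ such that, for every $w\in W$, the distances $e_l=\min_{f\in W_l}\|w-f\|$ satisfy
$$\sum_l2^{l/2}e_l\le S:=K_0\sqrt{2B\ln(2p)}.$$
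Let $\theta=200LS/B$. Let $l(s)$ be the least $l$ with $\theta2^{-l/2}e_l\le h_s$, and let $f^s$ be a point of $W_{l(s)}$ nearest to $w$.

The numbers $h_s$ decrease by a factor of at least 2. If $e_l>0$, the sum of $1/h_s$ over the indices with $l(s)=l$ is thus at most $2\cdot2^{l/2}/(\theta e_l)$. Hence
$$\sum_{s<k}\frac{e_{l(s)}^2}{h_{s+1}}\le\frac{2L}\theta\sum_l2^{l/2}e_l\le\frac B{100}.$$
If $l(s)=l\ge1$, then $h_s<\theta2^{-(l-1)/2}e_{l-1}$, and the sum of all such $h_s$ is at most twice this bound. The indices with $l(s)=0$ contribute at most 2. Hence
$$\sum_{s<k}2^{l(s)}h_s\le2+4\theta S=2+1600K_0^2L\ln(2p).\qquad\square$$

**Lemma 3** *If $\beta\ge2(k+1)\Gamma$ and $\beta\ge K_2L\ln(2p)/B$, then a sample of intensity $\beta x$ is successful with probability at least $1/2$.*

*Proof* Consider the inequalities
$$D_R(\psi_s(f))\le\frac{\beta\,\psi_s(f)\cdot x}{200}+6h_s(2^{l+1}+s+2)\qquad(s<k,\ l\ge0,\ f\in W_l). \tag{3.7}$$
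By Lemma 1, the probability that one of them fails is at most
$$e^{-2}\sum_{s\ge0}e^{-s}\sum_{l\ge0}(2/e^2)^{2^l}<1/4.$$

For the smallest entries we use a separate list. It consists of the vectors $g=\min\{h_k,\sum_qn_qd^q/p\}$, where $n_1,\dots,n_p$ are positive integers with sum at most $2p$. There are at most $\binom{2p}p\le4^p$ such vectors. Each has $g\cdot x\le2B$ and entries at most $1/p$. By Lemma 1 with $\tau=3p$, all of them satisfy
$$D_R(g)\le\beta B/100+18, \tag{3.8}$$
except with probability $4^pe^{-3p}<1/4$.

Suppose that (3.7) and (3.8) hold, and let $w=\sum_q\xi_qd^q$ be any convex combination. Take the vectors $f^s$ from Lemma 2. Take $g$ with $n_q=\lfloor p\xi_q\rfloor+1$, so that $g\ge\min\{w,h_k\}$. Choose discard vectors attaining $D_R(g)$ and each $D_R(\psi_s(f^s))$, and let $a$ be the componentwise maximum of these $k+1$ vectors. For $i\in U\cap U_R$,
$$\sum_{j\in N_i}x_ja_j\le(k+1)\Gamma/\beta\le1/2.$$
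Thus $x'_j=2x_j(1-a_j)$ defines a fractional cover of $U\cap U_R$.

By (3.5), (3.6) and Lemma 2,
$$w\le g+2\sum_{s<k}\psi_s(f^s)+2\sum_{s<k}\frac{(w-f^s)^2}{h_{s+1}},\qquad\sum_{s<k}\psi_s(f^s)\cdot x\le10B+\frac B{50}\le11B.$$
Combining these with (3.7), (3.8) and $\sum_s(s+2)h_s\le6$, we get
$$\begin{aligned}\frac{w\cdot x'}2&\le\frac{D_R(g)}\beta+\frac2\beta\sum_{s<k}D_R(\psi_s(f^s))+\frac B{50}\\&\le\frac{14B}{100}+\frac{24K_1L\ln(2p)+90}{\beta}.\end{aligned}$$
For a large enough constant $K_2$ this is at most $B/4$. Since $w\in W$ was arbitrary, (2.3) shows that $R$ is successful. □

Lemma 3 deteriorates as $B\to0$. In that range we use exponential decay of the cost of the uncovered items, which Taziki and Vakilian [17] establish for vertical paths in a tree.

**Lemma 4** *Let $r=\lceil\log_2(8p)\rceil$. A sample of intensity $4r\Gamma x$ is successful with probability at least $1/2$.*

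*Proof* Write the sample as a sum of independent samples $R^1,\dots,R^r$ of intensity $4\Gamma x$. Put $w^1=\sum_qd^q$. For $s=1,\dots,r$, let $a^s$ attain $D_{R^s}(w^s)$, and set
$$w_j^{s+1}=w_j^s\big(1+8(1-a_j^s)\big).$$
Since $w^s$ is independent of $R^s$, Lemma 1 gives $\mathbb E[w^{r+1}\cdot x]\le(1+8/200)^rpB\le(3/2)^rpB$.

Let $V=\{j:\sum_sa_j^s<r/2\}$. An item $i\in U$ missed by all $r$ samples has $\sum_s\sum_{j\in N_i}x_ja_j^s\le r/4$, and so $x(N_i\setminus V)\le1/2$. The vector $x'$ that equals $2x$ on $V$ and 0 elsewhere is therefore a fractional cover of these items.

Since $1+8u\ge9^u$ on $[0,1]$, we have $w_j^{r+1}\ge3^rw_j^1$ for $j\in V$. Hence $\mathbb E[w^1\cdot x']\le2\cdot2^{-r}pB\le B/4$. As $d^q\le w^1$ for every $q$, Markov's inequality completes the proof. □

**Corollary 1** *There is a positive integer $\beta\le K_3\gamma\rho(\gamma B)$ such that a sample of intensity $\beta x$ is successful with probability at least $1/2$.*

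*Proof* Let $u=\gamma B$. Raising the intensity cannot lower the probability of success, so $\beta$ may be rounded up. If $u<1$, then $\rho(u)\ge1+\ln p/\ln3$ and Lemma 4 suffices.

If $u\ge1$, apply Lemma 3 with $L=1+\sqrt u$. We have $\ln(2+u)\le2\ln L\le2\sqrt u$. It follows that $k+1\le2\rho(u)$ and
$$\frac{L\ln(2p)}B\le\frac{2\gamma\ln(2p)}{\sqrt u}\le\frac{4\gamma\ln(2p)}{\ln(2+u)}\le4\gamma\rho(u).\qquad\square$$

### 3.3 Algorithm

In Algorithm 1, $U$ is the set of uncovered items and $C$ is the current collection of sets. One pass through the outer loop is a *phase*, and one pass through the inner loop is a *round*. Discard vectors and layers occur only in the analysis.

**Algorithm 1** Sampling algorithm for the MOSCP

```
1: Input: the sets N_i and the weighted costs d^1, ..., d^p
2: Initialization: U = I, C = ∅
3: while U ≠ ∅ do
4:     solve (2.2); let x be an optimal solution and B = v(U)
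5:     repeat
6:         select each j in J independently with probability x_j
7:         add the selected sets to C and remove their items from U
8:     until v(U) ≤ B/2
9: Return: the cover C
```

Theorem 1 is the main result of this paper.

**Theorem 1** *Let $\sigma>0$ and $\bar v\geq 0$ satisfy $d_j^q\le\sigma$ for all $j,q$ and $v(I)\le\bar v$. Algorithm 1 returns a cover $C$ with*
$$\mathbb E\max_qd^q(C)\le K_4\,\gamma\bar v\Big(1+\frac{\ln p}{\ln(2+\gamma\bar v/\sigma)}\Big)+\sigma\ln p.$$
*It makes at most $3+\ln m$ rounds in expectation, and so runs in expected polynomial time, also when $p$ is part of the input.*

*Proof* In every round, $x$ is a fractional cover of the current set $U$. Each uncovered item thus stays uncovered with probability at most $1/e$. The expected number of rounds is at most $\sum_{s\ge0}\min\{1,me^{-s}\}\le3+\ln m$.

By scaling, assume $\sigma=1$. Condition on the history before a phase with value $B>0$, and take $\beta$ from Corollary 1. A group of $\beta$ rounds selects set $j$ with probability $1-(1-x_j)^\beta\ge1-e^{-\beta x_j}$, independently over $j$. Its selection can therefore be coupled to contain the support of a sample of intensity $\beta x$. Each group on its own ends the phase with probability at least $1/2$, so the phase has at most $2K_3\gamma\rho(\gamma B)$ rounds in expectation.

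Let $M$ be the sum, over all rounds, of the current value of $B$. In phase $s=0,1,\dots$ we have $B\le2^{-s}\bar v$. The function $u\rho(u)$ is increasing. Also $\ln(2+u)\le(1+s)\ln(2+2^{-s}u)$, which gives $\rho(2^{-s}u)\le(1+s)\rho(u)$. Hence
$$\mathbb EM\le2K_3\gamma\bar v\rho(\gamma\bar v)\sum_{s\ge0}(1+s)2^{-s}=8K_3\gamma\bar v\rho(\gamma\bar v).$$

Let $A_q$ be the total $d^q$-cost of all selections, counted with repetitions. The increment of $A_q$ in one round has conditional exponential moment
$$\prod_j\big(1+x_j(e^{d_j^q}-1)\big)\le e^{2d^q\cdot x}\le e^{2B}.$$
So $e^{A_q-2M}$, evaluated after each round, is a nonnegative supermartingale, and its final expectation is at most 1. By Jensen's inequality,
$$\mathbb E\big[\max_qA_q-2M\big]\le\ln\sum_q\mathbb Ee^{A_q-2M}\le\ln p.$$
Since $d^q(C)\le A_q$, the theorem follows with $K_4=16K_3$. □

When $\bar v\ge\sigma$, the term $\sigma\ln p$ is at most $2\gamma\bar v\rho(\gamma\bar v/\sigma)$, because $\ln(2+u)\le2u$ for $u\ge1$. This gives the bound stated in the abstract.

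To compare with $\mathrm{OPT}(\lambda)$, we use the standard device of enumerating the expensive sets.

**Theorem 2** *Let $\lambda\in\mathbb R^p_{>0}$ and let $b\ge1$ be an integer. In expected time $(n+1)^{p(b-1)}$ times a polynomial in the input size, one can compute $\bar x\in X$ with*
$$\mathbb E\max_q\lambda_qz_q(\bar x)\le K_5\,\gamma\rho(\gamma b)\,\mathrm{OPT}(\lambda).$$
*For $b=1$ the time is polynomial. For $b=p$ the factor is at most $2K_5\gamma$.*

*Proof* Let $\sigma_j=\max_qd_j^q$. Consider every $F\subseteq J$ with $|F|\le p(b-1)$ and every threshold $\sigma\in\{0,\sigma_1,\dots,\sigma_n\}$. If the sets with $\sigma_j\le\sigma$ cover the items missed by $F$, run Algorithm 1 on these sets and items, and add $F$ to its output. Return the best cover found.

Write $\mathrm{OPT}=\mathrm{OPT}(\lambda)$. If $\mathrm{OPT}=0$, the choice $F=\emptyset$, $\sigma=0$ is optimal. Otherwise let $C^*$ be an optimal cover and let $F=\{j\in C^*:\sigma_j>\mathrm{OPT}/b\}$. In each objective at most $b-1$ members of $C^*$ have weighted cost above $\mathrm{OPT}/b$, so $|F|\le p(b-1)$.

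Take the largest threshold not exceeding $\mathrm{OPT}/b$. Then $C^*\setminus F$ is feasible for the remaining instance. Theorem 1 applies with $\bar v=\mathrm{OPT}$ and the cost bound $\mathrm{OPT}/b$. By the remark after that theorem, the resulting cover has expected value at most $\mathrm{OPT}+(K_4+2)\gamma\rho(\gamma b)\,\mathrm{OPT}$. Finally, $\rho(\gamma p)\le2$. □

We now construct the weight vectors. The construction is a geometric grid as in [1, 13], anchored at the cost coefficients so that its size does not depend on their magnitudes. For positive costs, let
$$\Lambda=\prod_{q=1}^p\Big\{\frac1{2^sc_j^q}:\ j\in J,\ s=0,\dots,\lceil\log_2n\rceil\Big\}.$$

**Corollary 2** *There is an absolute constant $K$ with the following property. Let $p$ be fixed, let all costs be positive, and let $0<\delta<1$. In expected time polynomial in the input size and $\log(1/\delta)$, one can compute at most $(n(2+\log_2n))^p$ covers whose outcomes form, with probability at least $1-\delta$, a $t$-representation of the Pareto set for*
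$$t(y)=K\gamma y.$$

*Proof* For every $\lambda\in\Lambda$, make $\lceil\log_2(|\Lambda|/\delta)\rceil$ independent runs of the algorithm of Theorem 2 with $b=p$, and keep the best solution $\bar x^\lambda$. By Markov's inequality and a union bound, with probability at least $1-\delta$,
$$\max_q\lambda_qz_q(\bar x^\lambda)\le4K_5\gamma\,\mathrm{OPT}(\lambda)\quad\text{for all }\lambda\in\Lambda.$$
Let $x\in X$. If $j$ is the most expensive set of $x$ in objective $q$, then $c_j^q\le z_q(x)\le nc_j^q$. Hence some $\lambda\in\Lambda$ satisfies $1/2<\lambda_qz_q(x)\le1$ for all $q$. For this vector $\mathrm{OPT}(\lambda)\le1$, and so $z(\bar x^\lambda)\le8K_5\gamma\,z(x)$. □

The proof covers every feasible outcome, and in particular every weak Pareto point.

## 4 Worst-case instances

In this section we show that Theorem 1 has the right order in all of its parameters. All weights are equal to 1. The construction uses the two-colored hypergraph of Pálvölgyi [11]. Edges of one color are combined into items, and edges of the other color become objectives.

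**Theorem 3** *For all positive integers $\gamma$, $B$ and $p$ there is an instance of the MOSCP with $p$ objectives, costs in $[0,1]$, hereditary integrality gap at most $\gamma$ and $v(I)\le B$, in which every $x\in X$ satisfies*
$$\max_qz_q(x)\ge\frac{\gamma B}{10}\Big(1+\frac{\ln p}{\ln(2+\gamma B)}\Big).$$

*Proof* Let $u=\gamma B$ and $M=e(1+u)$. Then $\ln M\le2\ln(2+u)$.

**Case 1** Let $p<M^2$, so that $\rho(u)\le5$. Take $2u$ sets, each of cost $1/2$ in every objective. Introduce one item for every choice of $\gamma$ sets, contained in exactly those sets. Choosing the sets with $x_j\ge1/\gamma$ proves (H), and the vector with all entries $1/\gamma$ shows that $v(I)\le B$. A cover omits fewer than $\gamma$ sets, so it costs at least $u/2\ge u\rho(u)/10$.

**Case 2** Let $p\ge M^2$ and $r=\lfloor\ln p/\ln M\rfloor-1$. Then $r\ge1$ and $3r\ge\ln p/\ln M$, so $\rho(u)\le7r$.

A *node* is a binary string, possibly empty, with fewer than $r$ zeros and fewer than $ur$ ones. A *terminal* is a string that is not a node but arises by appending one symbol to a node. A terminal $\omega$ ending in 0 defines the *red set* of the $r$ nodes $\alpha$ for which $\alpha0$ is a prefix of $\omega$. A terminal $\omega$ ending in 1 defines the *blue set* of the $ur$ nodes $\alpha$ for which $\alpha1$ is a prefix of $\omega$. The number of terminals ending in 1 is
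$$\binom{ur+r-1}{r-1}\le\binom{ur+r}r\le M^r.$$

Let $J$ consist of $\gamma$ disjoint copies of the nodes. For every choice of one red set from each copy, introduce an item $i$ whose $N_i$ is the union of these red sets. For every blue set in every copy, introduce its indicator vector as an objective. There are at most $\gamma M^r\le M^{r+1}\le p$ objectives, and we repeat one of them to reach $p$. The vector with all entries $1/(\gamma r)$ is a fractional cover and costs $B$ in every objective.

Next we verify (H). Call $\alpha'$ an ancestor of $\alpha$ if $\alpha'0$ is a prefix of $\alpha$. This makes each copy a rooted forest in which every red set is a path starting at a root. Given $x,w\ge0$, let $P_\alpha$ be the sum of $x$ over the ancestors of $\alpha$. Draw $\zeta$ uniformly from $(0,1]$ and select $\alpha$ if
$$\gamma P_\alpha<\zeta\le\gamma(P_\alpha+x_\alpha).$$
Only nodes in $\operatorname{supp}x$ are selected, and the expected cost is at most $\gamma\,w\cdot x$. If $x(N_i)\ge1$, one of the red sets of $i$ has $x$-sum at least $1/\gamma$, and it contains a selected node for every $\zeta$. Some value of $\zeta$ therefore gives (H).

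Finally, let $C$ be a cover. In at least one copy $C$ meets every red set, since otherwise the missed red sets would form an uncovered item. In that copy, start from the empty string. Append 1 if the current node is in $C$ and 0 otherwise, until a terminal is reached. The terminal cannot end in 0, because its red set would be disjoint from $C$. It thus ends in 1, and its blue set lies in $C$. The corresponding objective has value $ur\ge u\rho(u)/7$. □

The next example shows that subsets of the items cannot be left out of Definition 1.

*Example 2* Take $p$ disjoint classes $V_1,\dots,V_p$ of $pB$ sets each, and one item for every choice of one set from each class. The vector $x$ is a fractional cover of all items exactly when $\sum_q\min_{j\in V_q}x_j\ge1$. In that case $w\cdot x\ge\min_qw(V_q)$, so the SOSCP on all items has integrality gap 1 for every cost vector $w$. Now let objective $q$ count the selected sets of $V_q$. Then $v(I)\le B$, while every cover contains a whole class and has value $pB$. The full factor $p$ is lost.

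## 5 Discussion

Theorems 1 and 3 determine the worst-case loss in rounding the weighted-max-ordering relaxation when the budget is $B\geq 1$ times the largest cost. Up to an absolute constant, the loss is the single objective gap $\gamma$ multiplied by
$$1+\frac{\ln p}{\ln(2+\gamma B)}.$$
This second factor is bounded exactly when $\gamma B$ is at least a fixed positive power of $p$. Concentration bounds might suggest that $B\ge\ln p$ is enough. Theorem 3 shows otherwise: for $\gamma=1$ and $B=\lceil\ln p\rceil$, the loss can still be of order $\log p/\log\log p$.

For the set systems of Example 1, we obtain the factor $O(\log p)$ for a weak Pareto point specified by its weight vector. For each fixed $p$ we obtain an absolute constant for the whole Pareto set. Corollary 2 also provides, for the present algorithm, the weight vectors asked for in [19]. When the only known bound on $\gamma$ comes from the sizes of the sets or the frequencies of the items, the specialized methods of [3, 5] remain preferable. Our constants are large and we have not optimized them, although none of them enters Algorithm 1.

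Theorem 3 is a statement about the LP relaxation and is not a hardness result. Some growth with $p$ is also needed computationally. Kasperski et al. [9] show that the robust representatives selection problem has no polynomial-time $O(\log^{1-\varepsilon}p)$-approximation, for any $\varepsilon>0$, unless NP has quasi-polynomial-time algorithms. That problem is the case of (2.1) in which every set contains one item, and there $\gamma=1$. It remains open whether a stronger relaxation can improve on the factor $\gamma\rho(\gamma)$ when $p$ is part of the input, and whether Algorithm 1 can be derandomized.
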